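# SELECTING THE SAFEST DESIGN BY REPLAYING RARE FAILURES: NEAR-OPTIMAL COST UNDER UNKNOWN DEPENDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We seek the design with the smallest failure probability among $K$ simulated designs, with error probability at most $\delta$, when any random scenario may be rerun on any design. Runs have equal cost and report only pass or fail. The failure probabilities are $f_1<f_2\le\dots\le f_K$, and failures are rare in the sense that $\gamma=Kf_K\le1/4$. The dependence among designs is arbitrary and unknown. An explicit concave program defines a number $T^*$ such that every $\delta$-correct algorithm needs at least $(1-3\gamma)T^*\log(1/(2.4\delta))$ runs on average. For each $\epsilon\in(0,1)$, we give a single algorithm that needs at most $(1-\gamma)^{-1}T^*[(1+\epsilon)\log(1/\delta)+O_\epsilon(\Lambda^5)]$, where $\Lambda=\log(Kf_2/(f_2-f_1))$. The overhead does not grow as failures become rarer. It is polylogarithmic in $K$, although the model has $2^K-1$ parameters. On some instances the algorithm beats every method based on independent sampling or conventional common random numbers by a factor of order $K/\log^5K$.

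## 1 INTRODUCTION

An engineer comparing designs for a dam or a power grid may simulate millions of uneventful scenarios before one ends in failure. That scenario was expensive to find, but it is cheap to try on every other design. We call this a *replay*. Once replays are allowed, simulating one design yields evidence about the others. The best design to simulate may be a poor one whose failures expose the weaknesses of many rivals. We ask what it then costs to select the safest design, and whether that cost can be attained without knowing how the failure events overlap.

Bhattacharjee and Juneja (2024) posed the safest-design problem for independently sampled designs. They simplified the lower bound of Garivier and Kaufmann (2016) for rare failures and found that the second safest design sets the order of the cost. They also observed that the bound can be a misleading guide at a fixed $\delta$, since it may prescribe too few runs of a design to see it fail. For independent arms, the gap between fixed $\delta$ and $\delta\to0$ is studied by Simchowitz et al. (2017) and Aronow et al. (2026).

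Common random numbers have long been used in ranking and selection (Nelson and Matejcik 1995; Chick and Inoue 2001; Fu et al. 2007). Pearce et al. (2022) choose seeds adaptively under a Gaussian process model, and Kuang and Xia (2026) exploit shared test questions in model evaluation. The closest finite-confidence result that we know is due to Saad et al. (2023). Their algorithm adapts to unknown covariances, and its cost is bounded by a sum of comparison costs over the inferior arms. It chooses the arms for a scenario before seeing any outcome on that scenario. Section 5 shows that this restriction can cost a factor of nearly $K$.

For a fixed instance and $\delta\to0$, max-min formulas for the cost go back to Chernoff (1959); see Degenne and Serré (2026) for a general treatment. Such limits do not control the cost of learning the instance. That cost is the main difficulty here, because there are exponentially many parameters and there may not be time to simulate each design until it fails.

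As an illustration, suppose that design 1 never fails, the others fail with probabilities between $f$ and $2f$, and the failure events are nested. At a fixed $\delta$, any method without replay needs order $K/f$ runs. With replay, a few failure scenarios discredit all the rivals together, and our algorithm needs $O(\log^5K/f)$ runs. It is not told that the events are nested, and it remains correct if they are not.

Our contributions hold for equal-cost pass/fail runs, a unique safest design and $Kf_K\le1/4$:

1. We prove an explicit lower bound for all algorithms that reuse scenarios adaptively. Its constant reduces to the rare-event program for independent sampling when the failure events are disjoint, and is never larger.
2. Our main result is one algorithm that matches this bound on every instance up to a polylogarithmic factor, for every $\delta\le0.1$. Its leading constant is sharp up to $1+\epsilon$ as $\gamma\to0$. To our knowledge, no such finite-confidence guarantee was known for adaptive reuse of scenarios.
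3. We show that replay can save a factor of nearly $K$, and that some logarithmic overhead over $T^*$ is unavoidable.

Section 2 sets up the model, Section 3 states the main theorem, Section 4 gives the algorithm, and Section 5 gives examples. Complete proofs are in the appendices.

## 2 BACKGROUND

There are $K\ge2$ designs and an unlimited supply of i.i.d. scenarios. A scenario is the stream of random numbers that drives a simulation. Its *pattern* $S\subseteq[K]$ is the set of designs that fail on it. The pattern has an unknown law $\lambda=(\lambda_S)$, and $f_i=\sum_{S\ni i}\lambda_S$. For the analysis we label the designs so that $f_1<f_2\le\dots\le f_K$, and we put
$$\Delta=f_2-f_1,\qquad \gamma=Kf_K,\qquad \Lambda=\log(Kf_2/\Delta).$$

A *run* names a design $i$ and a new or old scenario, and reveals only whether $i\in S$. An algorithm chooses runs adaptively, possibly at random, and returns a design after $\tau$ runs. It is **$\delta$-correct** if, under every law with a unique safest design, it returns another design with probability at most $\delta$. Throughout, $C$ denotes an absolute constant that may change from line to line.

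Let $\phi(x,y)=x\log(1+y/x)$ for $x\ge0$ and $y\ge-x$, with $\phi(0,y)=0$. This function is concave, upper semicontinuous, homogeneous of degree one and nondecreasing in $x$. It satisfies $\phi(x,y)\le y$, and $\phi(x,y)\ge y-y^2/x$ when $x>0$ and $y\ge-x/2$. Let
$$\psi(\chi)=\chi-1-\log\chi,\qquad d(x,y)=x\log(x/y)-x+y.$$
Both are nonnegative. Expanding $x\,\psi(\chi(1+y/x))\ge0$ gives
$$\phi(x,y)\le y\chi+x\psi(\chi)\quad\text{for all }\chi>0.\tag{1}$$

An *allocation* $w$ is a probability vector on the designs. We write $w(S)=\sum_{i\in S}w_i$, and $e_i$ is the unit mass at $i$. For a candidate $a$ and a rival $j$, define
$$D_j(S)=1\{j\in S\}-1\{a\in S\},\qquad \Phi_j(w,\theta)=\sum_{S\ne\emptyset}\lambda_S\,\phi\big(w(S),\theta D_j(S)\big),\quad 0\le\theta\le w_a .$$
Unless another candidate is named, $a=1$. The complexity $T^*$ is defined by
$$\frac1{T^*}=\max_w\ \min_{j\ne1}\ \max_{0\le\theta\le w_1}\Phi_j(w,\theta).\tag{2}$$
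This is a concave program in $(w,\theta_2,\dots,\theta_K)$ over a compact set, and its maximum is attained.

The program has a betting interpretation. Draw a design from $w$, run it on a new scenario, and replay the scenario if the run fails. Pattern $S$ is then found with probability $\lambda_Sw(S)$. When it is found, multiply a gambler's wealth by $1+\theta D_j(S)/w(S)$. The expected multiplier per step is
$$1+\theta(f_j-f_a),\tag{3}$$
so large wealth is evidence that $a$ is safer than $j$. The expected growth of log wealth is $\Phi_j(w,\theta)$. The weight $1/w(S)$ is that of Karp et al. (1989) and Veach and Guibas (1995). For this kind of duality and for testing by betting, see Honda and Takemura (2010) and Waudby-Smith and Ramdas (2024).

## 3 THE RARE EVENT REGIME

**Theorem 1** Let $K\ge2$ and $0<\delta<1/2$.

(a) For every $\delta$-correct algorithm and every law with a unique safest design and $\gamma\le1/4$,
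$$\mathbb E_\lambda[\tau]\ge(1-3\gamma)\,T^*\log\frac1{2.4\delta}.$$

(b) For each $\epsilon\in(0,1)$ there is a $\delta$-correct algorithm, depending only on $K$, $\delta$ and $\epsilon$, such that for every such law,
$$\mathbb E_\lambda[\tau]\le\frac{T^*}{1-\gamma}\left[(1+\epsilon)\log\frac1\delta+C\epsilon^{-13}\Lambda^5\right].$$

Let $\mathrm{OPT}_\delta(\lambda)$ be the infimum of $\mathbb E_\lambda[\tau]$ over all $\delta$-correct algorithms, including those tuned to $\lambda$. The following is immediate.

**Corollary 1** Consider laws with a unique safest design and $\gamma\le1/4$. For $\delta\le0.1$, the algorithm with $\epsilon=1/2$ satisfies $\mathbb E_\lambda[\tau]\le C\Lambda^5\,\mathrm{OPT}_\delta(\lambda)$ on all of them. Along any sequence of problems with $\gamma\to0$ and $\log(1/\delta)/\Lambda^5\to\infty$,
$$\mathrm{OPT}_\delta(\lambda)=(1+o(1))\,T^*\log(1/\delta).$$

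Multiplying all nonempty pattern probabilities by a common factor divides $T^*$ by that factor and leaves $\Lambda$ unchanged. No relation between rarity and confidence is therefore needed.

Part (a) rests on two lemmas. The first constructs the closest alternative, and the second adapts the usual change of measure to reused scenarios.

**Lemma 1** Let $w$ be strictly positive and $j\ne1$. There are masses $\lambda'_S\ge0$ on the nonempty patterns, positive wherever $\lambda_S$ is and of total at most $3\gamma/2$, that give designs 1 and $j$ equal failure probability and satisfy
$$\sum_{S\ne\emptyset}w(S)\,d(\lambda_S,\lambda'_S)=\max_{0\le\theta\le w_1}\Phi_j(w,\theta).$$

**Lemma 2** Let $\gamma\le1/4$. Let $\lambda'$ be a law, positive wherever $\lambda$ is, with $\lambda'_\emptyset\ge1-2\gamma$ and with a unique safest design other than 1. Suppose a $\delta$-correct algorithm has $\mathbb E_\lambda[\tau]<\infty$ and runs design $i$ a total of $N_i$ times. Then
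$$\sum_i\mathbb E_\lambda[N_i]\sum_{S\ni i}d(\lambda_S,\lambda'_S)\ge(1-3\gamma)\log\frac1{2.4\delta}.$$

For comparison, the equal-cost program of Bhattacharjee and Juneja (2024), with the Bernoulli divergence replaced by its rare-event form $d$, is
$$\frac1{T_{\rm ind}}=\sup_w\ \min_{j\ne1}\ \inf_{\eta>0}\{w_1d(f_1,\eta)+w_jd(f_j,\eta)\}.$$

**Proposition 1** Every law with a unique safest design satisfies the following.

(a) $T^*\ge e/\Delta$, with equality if the failure events are nested.

(b) $T^*\le T_{\rm ind}$, with equality if the failure events are disjoint.

(c) Let $q_j$ be the probability that exactly one of designs 1 and $j$ fails. If a set $R\ni1$ meets every nonempty pattern of positive probability, then $T^*\le4|R|\max_{j\ne1}q_j/(f_j-f_1)^2$. In particular, $T^*f_2\le8K(f_2/\Delta)^2$.

**Remark 1** By (c), the number of designs enters $T^*$ only through the number needed to cover the failures. For nested failure events, $T^*$ depends only on the two safest designs, however many others there are.

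## 4 PROPOSED ALGORITHM

The algorithm replays every scenario on which it sees a failure, and remembers the resulting pattern. All its other requests for an outcome are called *probes*. We count probes in this section and add the replays in Appendix H.

We first find a candidate and then verify it, as in Karnin (2016). Verification uses multiplicative weights (Freund and Schapire 1997) to solve the lower-bound game, an approach developed by Degenne et al. (2019).

Let $1/\epsilon\ge64$ and $L\ge\log(4K/\epsilon)$ be integers, and set
$$b=3L^2/\epsilon^4,\qquad r=3L/\epsilon^3,\qquad H=rb,\qquad \mathcal G=\{\epsilon,2\epsilon,\dots,1-\epsilon\}.$$
For $z\in[0,1]$, let $s(z)\in\mathcal G$ be the least multiple of $\epsilon$ strictly above $(1-2\epsilon)z$.

Correctness holds for all such $L$. Efficiency requires $L\ge L^*:=C_0\log(Kf_2/(\epsilon\Delta))$, where $C_0$ is a large absolute constant. By Proposition 1, $L\ge L^*$ implies
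$$H\le\epsilon^{-2}HT^*f_2\le e^{L/10}.\tag{4}$$
The need to know $L^*$ is removed at the end of the section.

**Gathering evidence.** The basic routine takes a candidate $a$, a distribution $p$ on its rivals, a share $s\in\mathcal G$ reserved for the candidate, and a length $m$. It learns the bets and the allocation together.

> **Algorithm 1: Block$(a,p,s,m)$**
>
> 1. Let $\nu$ be uniform on the designs. Set $u=\nu$ and $\bar\theta=(1-\epsilon)s$. For each rival set $Z_j=0$ and $\theta_j=\bar\theta$. A rival is *active* in a step if $Z_j<b/\epsilon$ at its start.
> 2. Repeat $m$ times. Set $w=se_a+\frac\epsilon2(\nu+p)+(1-s-\epsilon)u$. Probe a design drawn from $w$ on a new scenario. If it fails and the pattern is $S$:
>    - For active $j$, compute $\chi_j=w(S)/(w(S)+\theta_jD_j(S))$.
>    - Compute $h=\sum_{j\text{ active}}p_j\psi(\chi_j)/w(S)$.
>    - For active $j$, set $Z_j\leftarrow Z_j-\log\chi_j$ and $\theta_j\leftarrow\min\{\bar\theta,\ \theta_j/(1+\epsilon^2(\chi_j-1))\}$.
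>    - Multiply $u_i$ by $\exp(\epsilon^3h/L)$ for every $i\in S$, and renormalize $u$.
> 3. Return $Y_j=\min\{\max\{Z_j,0\},\,b/\epsilon\}$ for each rival.

A replay identifies every design that could have found the same scenario. All of them receive credit, including designs that have never been probed. This is why learning the allocation costs a power of $\log K$ rather than $K$. The mechanism resembles the learn-or-cover argument of Gupta et al. (2021).

**Lemma 3** Run Block under any pattern law on at most $K+1$ designs, with $f$ and $\Phi$ computed for that law and candidate $a$.

(a) If $f_j\le f_a$, then $\mathbb E[e^{Y_j}]\le2$.

(b) Suppose $\log(1+mf_a)\le L^2$. Suppose an allocation $w^\circ$ and a set $J$ of rivals satisfy $m\max_{0\le\theta\le w_a^\circ}\Phi_j(w^\circ,\theta)\ge b$ for all $j\in J$. If $s=s(w_a^\circ)$, then
$$\sum_jp_j\mathbb E[Y_j]\ge(p(J)-7\epsilon)\,b.$$

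**Testing a candidate.** The routine Trial$(a,s,m)$ makes $r$ successive calls to Block$(a,p,s,m)$. In each call $p_j\propto\exp(-\epsilon^2X_j/b)$, where $X_j$ is the sum of $Y_j$ over the earlier calls. The trial *passes* if at the end $X_j\ge(1-9\epsilon)H$ for every rival.

**Lemma 4** (a) If $a\ne1$, a trial passes with probability at most $e^{-(1-10\epsilon)H}$.

(b) Any trial passes with probability at most $rmf_2$.

(c) If $L\ge L^*$ and $bT^*\le m\le2bT^*$, there is an $s\in\mathcal G$ for which Trial$(1,s,m)$ passes with probability at least $1-e^{-2L}$.

**Finding the candidate.** Testing every candidate would lose a factor $K$. We instead fix a pool of $m$ scenarios and search for the smallest failure count in it. Let $A_j$ be the set of pool scenarios on which $j$ fails. To test a count $t$, we compare the designs with an artificial design 0 that fails exactly $t$ times.

Design 0 must share failures with the real designs, or the benefit of common random numbers is lost. We arrange this through a pivot $i$ that has been probed on the whole pool, so that all patterns in $A_i$ are known. Let $\mu^{i,t}$ be the law of a uniform draw from the following $2m$ rows:

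- the $m$ pool scenarios, with the patterns of those in $A_i$ replaced by $\emptyset$;
- artificial rows $k=1,\dots,m$, on which design 0 fails if $k\le t$ and design $j\in[K]$ fails if $k\le|A_j\cap A_i|$.

Design 0 never fails on a pool row. Under $\mu^{i,t}$, designs 0 and $j$ fail with probabilities $t/(2m)$ and $|A_j|/(2m)$. A probe under this law takes at most one real run, and we always count it as one probe.

> **Algorithm 2: Search$(m)$**
>
> Draw a new pool of $m$ scenarios. Define Test$(t)$ as follows.
>
> 1. Set $U=[K]$. Repeat for $r$ rounds, stopping early if $|U|\le1$:
>    - Pick a pivot $i$ uniformly from $U$ and probe it on the whole pool.
>    - Run Block$(0,p,s(1/3),192m)$ under $\mu^{i,t}$, with $p$ uniform on $U$.
>    - Remove every $j\in U$ with $Y_j\ge\epsilon b$ or $|A_j\cap A_i|>t$.
> 2. If $U=\{j\}$, probe $j$ on the whole pool and remove it if $|A_j|>t$.
> 3. Answer *yes* if $U\ne\emptyset$, and *no* otherwise.
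>
> Use bisection to look for the least integer $t\in[0,\min\{m,2^L\}]$ with answer *yes*. Start just outside both ends of this range, so that at most $L+1$ tests are made. Return a survivor of the last test that answered *yes*, or any design if none did.

**Lemma 5** Search$(m)$ makes at most $CLrm$ probes. If $L\ge L^*$ and $bT^*\le m\le2bT^*$, it returns design 1 with probability at least $1-e^{-L/2}$.

> **Algorithm 3: Select$(L,\delta)$**
>
> 1. For $k=0,1,\dots$, set $m=m_k=\lceil(1+\epsilon)^k\rceil$ and $a=\text{Search}(m)$. For each $s\in\mathcal G$, run $L/\epsilon$ independent copies of Trial$(a,s,m)$. Commit to the first triple $(a,s,m)$ for which all copies pass.
> 2. Run further independent copies of the committed trial. Start a score at 0, and after each copy add $(1-10\epsilon)H\cdot1\{\text{pass}\}-1$. Return $a$ when the score reaches $\log(1/\delta)$.

**Lemma 6** Select$(L,\delta)$ is $\delta$-correct. If $L\ge L^*$, there is an event $G$ of probability at least $1-e^{-L/3}$ such that its number of probes $\sigma$ satisfies
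$$\mathbb E[\sigma1_G]\le(1+18\epsilon)T^*\log(1/\delta)+C\epsilon^{-10}L^4T^*.$$

**The final algorithm.** Let
$$L_0=\Big\lceil\max\big\{C_0\log(K/\epsilon),\ (\epsilon^{11}\log(1/\delta))^{1/4}\big\}\Big\rceil.$$
Interleave independent copies Select$(2^kL_0,\,2^{-k-1}\delta)$, $k\ge0$, with shares $\alpha_0=1-\epsilon$ and $\alpha_k=\epsilon2^{-k}$ for $k\ge1$. Precisely, give the $n$th probe of copy $k$ the time stamp $n/\alpha_k$, and execute probes in order of their stamps. Return the first answer produced. The algorithm never estimates the pattern probabilities or solves (2).

## 5 EXAMPLES

Call an algorithm *non-replaying* if it fixes the set of designs to run on each scenario before seeing any outcome on that scenario. This class includes independent sampling, conventional common random numbers, and the protocol of Saad et al. (2023).

**Proposition 2** Let $f_1=0$, $\gamma\le1/4$ and $\delta<1/2$. Every $\delta$-correct non-replaying algorithm has
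$$\mathbb E_\lambda[\tau]\ge(1-2\delta)\sum_{j\ge2}1/f_j.$$
If the failure events are disjoint, the same bound multiplied by $1-\gamma$ holds for all $\delta$-correct algorithms.

**Nested failures.** In the example of Section 1, $T^*\le e/f$. At $\delta=0.1$, Theorem 1 gives a cost of $O(\log^5K/f)$. Every non-replaying algorithm needs at least $0.4(K-1)/f$ runs.

**Disjoint failures.** Let $f_1=0$ and $f_2=\dots=f_K=f$. Taking $w_1=\theta=1/2$ and equal weights elsewhere gives $T^*\le2(K-1)/(f\log K)$. Proposition 2 then gives $\mathrm{OPT}_{0.1}(\lambda)\ge0.3\,T^*\log K$. The remainder in Theorem 1(b) therefore cannot be reduced to $O_\epsilon(T^*)$. This is the effect noted in Remark 1 of Bhattacharjee and Juneja (2024).

We have not optimized the exponents 5 and 13, and the constants above are too conservative for direct practical use. The best power of $\log K$ and the case of unequal run costs remain open.

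## A PROOF OF LEMMA 1

Let $\theta$ maximize $\Phi_j(w,\cdot)$ on $[0,w_1]$. The derivative at 0 is $f_j-f_1>0$, so $\theta>0$. If $\theta=w_1$, then $\lambda_{\{1\}}=0$, since otherwise the value would be $-\infty$. Hence $\chi(S)=w(S)/(w(S)+\theta D_j(S))$ is positive and finite on the nonempty patterns in the support of $\lambda$. Put $\chi=1$ elsewhere.

The derivative at $\theta$ is $g=\sum_S\lambda_SD_j(S)\chi(S)$. It is nonnegative, and it vanishes unless $\theta=w_1$. Define
$$\lambda'_S=\lambda_S\chi(S)+g\,1\{S=\{1\}\}.$$
Then $\sum_S\lambda'_SD_j(S)=0$, so designs 1 and $j$ have equal failure probability.

Mass increases only on $\{D_j=-1\}$. The new mass of that set equals the new mass of $\{D_j=1\}$, which is at most $f_j\le\gamma/2$. The original nonempty patterns have mass at most $\gamma$, so the new total is at most $3\gamma/2$.

Finally, $w(S)(\chi(S)-1)=-\theta D_j(S)\chi(S)$ on the support of $\lambda$. Thus
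$$\sum_Sw(S)d(\lambda_S,\lambda'_S)=\sum_S\lambda_Sw(S)\psi(\chi(S))+w_1g=\Phi_j(w,\theta)+(w_1-\theta)g=\Phi_j(w,\theta).\qquad\blacksquare$$

## B PROOF OF LEMMA 2

We may assume that scenarios are opened in order. Truncate the algorithm after $n$ runs. Its *record* consists of its internal randomness, its observations, and the full pattern of each scenario on which it saw a failure.

For $k\le n$, let $Q_k$ be the set of designs that the truncated algorithm would run on scenario $k$ if the pattern $S_k$ were replaced by $\emptyset$. Then $Q_k$ is independent of $S_k$. The real and modified executions agree until a failure is seen on scenario $k$. Such a failure is therefore seen exactly when $S_k\cap Q_k\ne\emptyset$. Otherwise $Q_k$ is the set of designs actually run on that scenario.

Given the internal randomness, each possible record is a product event. For each scenario it specifies either the pattern or a set that the pattern avoids. The log likelihood ratio is thus a sum over scenarios. By the independence just noted, the divergence between the laws of the record is $\sum_{k\le n}\mathbb E_\lambda[I(Q_k)]$, where
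$$I(Q)=\sum_{S\cap Q\ne\emptyset}d(\lambda_S,\lambda'_S)+d(1-y,1-y').$$
Here $y$ and $y'$ are the probabilities of $\{S\cap Q\ne\emptyset\}$ under $\lambda$ and $\lambda'$, and both are at most $2\gamma$. The identity $d(y,y')=\int_y^{y'}(z-y)z^{-1}dz$ gives
$$d(1-y,1-y')\le\frac{(y-y')^2}{2(1-2\gamma)}\le\frac{2\gamma}{1-2\gamma}\,d(y,y').$$
By the log-sum inequality, $d(y,y')$ is at most the first sum in $I(Q)$. Hence
$$I(Q)\le\frac1{1-2\gamma}\sum_{i\in Q}\sum_{S\ni i}d(\lambda_S,\lambda'_S).$$
Moreover,
$$\mathbb E_\lambda[N_i]\ge\sum_{k\le n}P_\lambda(S_k=\emptyset,\ i\in Q_k)\ge(1-\gamma)\sum_{k\le n}P_\lambda(i\in Q_k).$$
Since $(1-\gamma)(1-2\gamma)\ge1-3\gamma$, the divergence is at most the left side of the lemma divided by $1-3\gamma$.

Consider the event that design 1 is returned within $n$ runs. Its probability is at most $\delta$ under $\lambda'$, and its limit as $n\to\infty$ is at least $1-\delta$ under $\lambda$. The Bernoulli divergence between $1-\delta$ and $\delta$ is at least $\log(1/(2.4\delta))$ (Kaufmann et al. 2016). Data processing completes the proof. $\blacksquare$

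## C PROOF OF LEMMA 3

By (3), $e^{Z_j}$ is a supermartingale when $f_j\le f_a$. Since $e^{Y_j}\le1+e^{Z_j}$, part (a) follows.

For (b), sums over $t$ range over the steps at which a failure is found. Sums for a rival $j$ include only steps at which it is active.

*Step 1: ranges.* If $D_j=1$, then $\chi_j\le1$ and
$$\psi(\chi_j)\le-\log\chi_j\le\log(1+2(K+1)/\epsilon)\le L.$$
If $D_j=-1$, then $1\le\chi_j\le1/\epsilon$ and $\psi(\chi_j)\le1/\epsilon$. In particular $Z_j\le b/\epsilon+L$, so $Y_j\ge Z_j-L$.

If $a\notin S$, then $h\le Lp(S)/w(S)\le2L/\epsilon$. If $a\in S$, then $w(S)\ge\epsilon$ and $h\le\epsilon^{-2}$. In both cases $0\le\epsilon^3h/L\le\epsilon$.

*Step 2: a comparator.* The choice of $s$ gives $s\ge(1-2\epsilon)w_a^\circ$ and $1-s-\epsilon\ge(1-2\epsilon)(1-w_a^\circ)$. So there is a probability vector $u^*$ such that, coordinatewise,
$$w^*:=se_a+\tfrac\epsilon2(\nu+p)+(1-s-\epsilon)u^*\ge(1-2\epsilon)w^\circ.$$
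For $j\in J$, let $\theta_j^*$ be $1-3\epsilon$ times a maximizer of $\Phi_j(w^\circ,\cdot)$. For the other rivals, let $\theta_j^*=0$. Then $\theta_j^*\le\bar\theta$. Homogeneity and monotonicity of $\phi$ give
$$\Phi_j(w^*,\theta_j^*)\ge(1-3\epsilon)\frac bm\,1\{j\in J\}.\tag{5}$$

*Step 3: learning the allocation.* Track the total of the unnormalized weights $u_i$, using $e^z\le1+(1+\epsilon)z$ on $[0,\epsilon]$. For every design $i$ this gives
$$\sum_th_t1\{i\in S_t\}\le(1+\epsilon)\sum_th_tu_t(S_t)+L\epsilon^{-3}\log(K+1).$$
Average over $i$ with weights $u^*$, multiply by $(1-\epsilon)(1-s-\epsilon)$, and add the part common to $w_t$ and $w^*$. We obtain
$$\sum_th_tw_t(S_t)\ge(1-\epsilon)\sum_th_tw^*(S_t)-L^2\epsilon^{-3}.\tag{6}$$

*Step 4: learning the bets.* Fix $j$. Write $\kappa=\epsilon^2$, $x=1/\theta_j$ and $x_0=1/\bar\theta$. An update first changes $x$ to
$$\tilde x=x(1+\kappa(\chi-1))=x-\kappa D_j(S)\chi/w(S),$$
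and then to $x'=\max\{\tilde x,x_0\}$. Let $\varrho_j=\kappa^{-1}\sum_t(x'-\tilde x)$. The final value $x_{\rm end}$ is at least $x_0$, so
$$\varrho_j\ge\max\Big\{0,\ \sum_t\frac{D_j(S_t)\chi_{j,t}}{w_t(S_t)}\Big\}.\tag{7}$$

The function $\kappa^{-1}\log(1+\kappa(\chi-1))-\log\chi$ vanishes at 1. Its derivative is $\psi'(\chi)$ times $(1-\kappa)/(1-\kappa+\kappa\chi)$, and this factor is at least $1-\epsilon$ for $\chi\le1/\epsilon$. Integrating from 1 in either direction shows that the function is at least $(1-\epsilon)\psi(\chi)$.

Also $\log(x'/\tilde x)\ge(x'-\tilde x)/x_0\ge\theta_j^*(x'-\tilde x)$. Therefore each update satisfies
$$-\log\chi+\kappa^{-1}\log(x'/x)\ge(1-\epsilon)\psi(\chi)+\kappa^{-1}\theta_j^*(x'-\tilde x).$$
The value $x$ increases only when $D_j=-1$, and then by at most $\kappa/(\epsilon s)\le x_0$. Thus $x_{\rm end}\le(1+N)x_0$, where $N$ counts the scenarios of the block on which $a$ fails. Summing over updates gives
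$$Z_j\ge(1-\epsilon)\sum_t\psi(\chi_{j,t})+\theta_j^*\varrho_j-\epsilon^{-2}\log(1+N).\tag{8}$$

*Step 5: combining the bounds.* Average (8) with weights $p_j$, noting that $\sum_{j\text{ active}}p_j\psi(\chi_{j,t})=h_tw_t(S_t)$. Applying (6) and (7) yields
$$\sum_jp_jZ_j\ge(1-\epsilon)^2\sum_jp_j\sum_t\frac{w^*(S_t)\psi(\chi_{j,t})+\theta_j^*D_j(S_t)\chi_{j,t}}{w_t(S_t)}-\frac{L^2}{\epsilon^3}-\frac{\log(1+N)}{\epsilon^2}.$$
By (1), each numerator is at least $\phi(w^*(S_t),\theta_j^*D_j(S_t))$. After this replacement, each of the $m$ steps at which $j$ is active contributes $\Phi_j(w^*,\theta_j^*)$ in conditional expectation. If $Y_j<b/\epsilon$, then $j$ is active at all $m$ steps.

Jensen's inequality gives $\mathbb E\log(1+N)\le L^2$. Using (5), $Y_j\ge Z_j-L$ and $L^2\epsilon^{-3}+L^2\epsilon^{-2}+L\le\epsilon b$, we get
$$\sum_jp_j\mathbb E[Y_j]\ge(1-5\epsilon)\,b\sum_{j\in J}p_jP(Y_j<b/\epsilon)-\epsilon b.$$
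If the left side is at least $b$, we are done. Otherwise Markov's inequality gives $\sum_jp_jP(Y_j=b/\epsilon)\le\epsilon$, and the right side is at least $(p(J)-7\epsilon)b$. $\blacksquare$

## D PROOF OF LEMMA 4

(a) Applying Lemma 3(a) to rival 1 in each block gives $\mathbb E[e^{X_1}]\le2^r\le e^{\epsilon H}$. Now use Markov's inequality.

(b) At least one of designs 1 and 2 is a rival. Passing requires that rival to fail on one of the $rm$ scenarios.

(c) Let $w^\circ$ solve (2) and let $s=s(w_1^\circ)$. By (4), $\log(1+mf_1)\le L^2$. So Lemma 3(b) applies to every block, with $J$ the set of all rivals.

Let $W=\sum_{j\ne1}\exp(-\epsilon^2X_j/b)$. We have $e^{-z}\le1-(1-\epsilon)z$ on $[0,\epsilon]$. Each block therefore multiplies $W$ by at most $1-(1-8\epsilon)\epsilon^2$ in conditional expectation. If the trial does not pass, the final $W$ exceeds $\exp(-(1-9\epsilon)\epsilon^2r)$. This has probability at most $Ke^{-\epsilon^3r}=Ke^{-3L}\le e^{-2L}$. $\blacksquare$

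## E PROOF OF LEMMA 5

A test makes at most $193rm+m$ probes, which gives the first claim.

*Step 1: the pool inherits the evidence.* Let $(w^\circ,\theta_2^\circ,\dots,\theta_K^\circ)$ solve (2). Fix $j\ne1$. Write $\theta=\theta_j^\circ\in(0,1]$ and $q=P(D_j=-1)$, and define
$$\xi(S)=\phi(w^\circ(S),\theta)\,1\{D_j=1\}-(\theta+\theta^2/4)\,1\{D_j=-1\}.$$
For $\theta\le x\le1$ we have $\phi(x,-\theta)\le-\theta-\theta^2/2$. Hence $\mathbb E\xi\ge1/T^*+\theta^2q/4$. Also $|\xi|\le5/4$, and
$$\mathbb E\xi^2\le\theta\big(\mathbb E\xi+\tfrac54\theta q\big)+\tfrac{25}{16}\theta^2q\le13\,\mathbb E\xi.$$
The inequality $e^{-z}\le1-z+z^2$ for $|z|\le1$ gives $\mathbb Ee^{-\xi/52}\le\exp(-3/(208T^*))$. So the sum of $\xi$ over the pool is at least $m/(2T^*)\ge b/2$, except with probability at most $e^{-b/208}$.

Put $\vartheta_j=\theta_j^\circ/16$, $P_j=A_j\setminus A_1$ and $M_j=A_1\setminus A_j$. By concavity, $\phi(x,\vartheta_j)\ge\phi(x,\theta_j^\circ)/16$. With probability at least $1-Ke^{-b/208}$, we therefore have
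$$\sum_{\omega\in P_j}\phi(w^\circ(S_\omega),\vartheta_j)-(\vartheta_j+4\vartheta_j^2)|M_j|\ge b/32\quad\text{for all }j\ne1.\tag{9}$$
By (4) and Markov's inequality, $P(|A_1|>2^L)\le2e^{L/10}2^{-L}$.

From now on, condition on a pool that satisfies (9) and $|A_1|\le2^L$. Since $\phi(x,y)\le y$, (9) implies $|A_j|>|A_1|$ for all $j\ne1$.

*Step 2: design 0 can stand in for design 1.* Let $t\le|A_1|$ and let $i$ be the pivot. Take $j\ne1$ with $|M_j|\ge|M_i|$ and $|A_j\cap A_i|\le t$. Write $\vartheta=\vartheta_j$ and $v=e_0+e_1+w^\circ$. For the law $\mu^{i,t}$ and candidate 0, homogeneity gives
$$6m\,\Phi_j(v/3,\vartheta/3)=\sum_{\text{rows}}\phi(v(S),\vartheta D_j(S)).$$
Let $c=|(A_1\cap A_j)\setminus A_i|$, so that $c\le|M_i|\le|M_j|$. Three kinds of rows contribute to the sum.

- Each $\omega\in P_j\setminus A_i$ contributes at least $\phi(w^\circ(S_\omega),\vartheta)$.
- Each of the $c$ rows in $(A_1\cap A_j)\setminus A_i$ has $v(S)\ge1$ and contributes at least $\vartheta-\vartheta^2$.
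- There are $t-|A_j\cap A_i|\le|M_j|+c-|P_j\cap A_i|$ artificial rows with $D_j=-1$. Each has $v(S)\ge1$ and contributes at least $-\vartheta-\vartheta^2$.

Since $\phi(x,\vartheta)\le\vartheta$, the total is at least
$$\sum_{\omega\in P_j}\phi(w^\circ(S_\omega),\vartheta)-(\vartheta+\vartheta^2)|M_j|-2\vartheta^2c.$$
By (9), this is at least $b/32$. Thus $192m\,\Phi_j(v/3,\vartheta/3)\ge b$. The allocation $v/3$ gives the candidate weight $1/3$, and $\log(1+96t)\le L^2$. So Lemma 3(b) applies to the set of all such $j$.

*Step 3: the survivors shrink when $t\le|A_1|$.* Consider a round that starts with $|U|\ge2$, and let
$$J=\{j\in U\setminus\{1\}:|M_j|\ge|M_i|\}.$$
The pivot is uniform and $M_1=\emptyset$, so $\mathbb E|J|\ge|U\setminus\{1\}|/2\ge|U|/4$.

Let $n_-$ be the number of designs removed in the round. Let $J'$ consist of the $j\in J$ with $|A_j\cap A_i|\le t$. Then $|J\setminus J'|\le n_-$. Conditionally on the pivot, Step 2 and Lemma 3(b) give
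$$(|J'|-7\epsilon|U|)\,b\le\sum_{j\in U}\mathbb E[Y_j]\le\epsilon b|U|+(b/\epsilon)\,\mathbb E[n_-].$$
Averaging over the pivot gives $|U|/4\le8\epsilon|U|+(1+1/\epsilon)\mathbb E[n_-]$. Since $\epsilon\le1/64$, it follows that $\mathbb E[n_-]\ge\epsilon|U|/9$.

The expectation of $|U|1\{|U|\ge2\}$ thus contracts by a factor $1-\epsilon/9$ per round. Two or more designs survive all rounds with probability at most $Ke^{-\epsilon r/9}\le e^{-2L}$.

*Step 4: the tests are correct.* If $t\ge|A_1|$, design 1 can be removed only through $Y_1\ge\epsilon b$. By Lemma 3(a), this has probability at most $2re^{-\epsilon b}\le e^{-2L}$.

Outside the exceptional events of Steps 3 and 4, a test answers *no* for $t<|A_1|$ and *yes* for $t\ge|A_1|$. For $t=|A_1|$, its only survivor is design 1. The last *yes* of the bisection is then at $t=|A_1|$, so Search returns 1. For large $C_0$, the total error probability is at most
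$$Ke^{-b/208}+2e^{L/10}2^{-L}+2(L+1)e^{-2L}\le e^{-L/2}.\qquad\blacksquare$$

## F PROOF OF LEMMA 6

Condition on the committed triple. If $a\ne1$, Lemma 4(a) shows that the exponential of a score increment has mean at most $2/e<1$. By the maximal inequality for nonnegative supermartingales, the score ever reaches $\log(1/\delta)$ with probability at most $\delta$. This proves correctness.

Now let $L\ge L^*$, and let $k^*$ be the first index with $m_k\ge bT^*$. Then
$$m_{k^*}\le(1+2\epsilon)bT^*,\qquad\sum_{k\le k^*}m_k\le CbT^*/\epsilon.$$
Let $G$ be the event that the algorithm commits, by stage $k^*$, to a triple whose passing probability is at least $1-\epsilon$.

By Lemmas 5 and 4(c), the probability of no commitment by stage $k^*$ is at most $e^{-L/2}+(L/\epsilon)e^{-2L}$. By Lemma 4(b), a tested triple with passing probability $q<1-\epsilon$ is accepted with probability
$$q^{L/\epsilon}\le rmf_2(1-\epsilon)^{L/\epsilon-1}\le2rmf_2e^{-L}.$$
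Summing over $s\in\mathcal G$ and $k\le k^*$ gives at most $C\epsilon^{-2}HT^*f_2e^{-L}$. With (4), these bounds give $P(G^c)\le e^{-L/3}$.

The stages up to $k^*$ make at most
$$CL\epsilon^{-2}r\sum_{k\le k^*}m_k\le C\epsilon^{-10}L^4T^*$$
probes. On $G$, the score increments are i.i.d. given the triple, are at most $H$, and have mean at least $(1-12\epsilon)H$. By Wald's identity, the expected number of further trials is at most $(\log(1/\delta)+H)/((1-12\epsilon)H)$. Each makes at most $(1+2\epsilon)HT^*$ probes. The bound follows from $(1+2\epsilon)/(1-12\epsilon)\le1+18\epsilon$ and $H=9L^3\epsilon^{-7}$. $\blacksquare$

## G PROOFS OF PROPOSITIONS 1 AND 2

**Proposition 1.** (a) Patterns with $D_2=1$ have $w(S)\le1-w_1$. Using $\phi(x,y)\le y$,
$$\Phi_2(w,\theta)\le P(D_2=1)\,\phi(1-w_1,\theta)-P(D_2=-1)\,\theta\le\Delta\,\phi(1-w_1,w_1)\le\Delta/e.$$
If the failure events are nested, then $D_j\ge0$ almost surely and the pattern $\{2,\dots,K\}$ has probability $\Delta$. Taking $w_1=\theta=1-1/e$ and $w_K=1/e$ gives $\Phi_j\ge\Delta/e$ for every $j\ne1$.

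(b) For strictly positive $w$, let $\eta$ be the common failure probability in Lemma 1. The log-sum inequality gives
$$\max_\theta\Phi_j(w,\theta)=\sum_iw_i\sum_{S\ni i}d(\lambda_S,\lambda'_S)\ge w_1d(f_1,\eta)+w_jd(f_j,\eta).$$
Strictly positive allocations suffice for the supremum defining $T_{\rm ind}$, so $T^*\le T_{\rm ind}$.

For disjoint events and any $\eta>0$, apply (1) with $\chi=\eta/f_j$ on $\{j\}$ and $\chi=\eta/f_1$ on $\{1\}$. This gives $\Phi_j(w,\theta)\le w_1d(f_1,\eta)+w_jd(f_j,\eta)$, and hence equality. When $f_1=0$, use $\theta\eta\le w_1\eta=w_1d(0,\eta)$ in place of the second application of (1).

(c) Let $w$ be uniform on $R$, and take $\theta=(f_j-f_1)/(2|R|q_j)\le1/(2|R|)$. Then
$$\Phi_j(w,\theta)\ge\theta(f_j-f_1)-\theta^2|R|q_j=\frac{(f_j-f_1)^2}{4|R|q_j}.$$
For the last claim, take $R=[K]$, use $q_j\le2f_j$, and note that $x/(x-f_1)^2$ decreases for $x>f_1$. $\blacksquare$

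**Proposition 2.** Assume $\mathbb E_\lambda[\tau]<\infty$ and fix $j\ge2$. Modify each pattern by deleting $j$ and, independently with probability $\zeta>0$, adding 1. Design $j$ is then uniquely safest.

Couple the executions under the two laws. The probability under $\lambda$ of returning 1 within $n$ runs without seeing $j$ fail is at most $\delta+n\zeta$. Let $\zeta\to0$ and then $n\to\infty$. It follows that a failure of $j$ is seen with probability at least $1-2\delta$.

A non-replaying algorithm sees $f_j\mathbb E[N_j]$ failures of $j$ on average. For disjoint events and an arbitrary algorithm, each run of $j$ reveals a new failure with conditional probability at most $f_j/\lambda_\emptyset\le f_j/(1-\gamma)$. Each fact gives a lower bound on $\mathbb E[N_j]$, and summing over $j$ proves the two claims. $\blacksquare$

## H PROOF OF THEOREM 1

(a) Assume $\mathbb E_\lambda[\tau]<\infty$, and choose an allocation $w$ with $\mathbb E_\lambda[N_i]=w_i\mathbb E_\lambda[\tau]$. For $\zeta\in(0,1)$, let $w_i^\zeta=(1-\zeta)w_i+\zeta/K$. By (2), some $j\ne1$ has $\max_\theta\Phi_j(w^\zeta,\theta)\le1/T^*$. Lemma 1 then gives masses $\lambda'$ with
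$$\sum_{S\neq\emptyset}w(S)d(\lambda_S,\lambda'_S)\le\frac1{(1-\zeta)T^*}.$$
Add arbitrarily small masses to the singletons so that all failure probabilities are distinct and $j$ is safer than 1. Put the remaining mass on $\emptyset$. The sum changes arbitrarily little, and the resulting law satisfies the hypotheses of Lemma 2. Apply that lemma, and let the added masses and $\zeta$ tend to zero.

(b) Use the final algorithm of Section 4, first with $1/\epsilon$ an integer at least 64. Its error probability is at most $\sum_k2^{-k-1}\delta=\delta$.

Let $\sigma$ be its number of probes, and let $\sigma_k$ be the number that copy $k$ would make on its own. The shares sum to one, so $\sigma\le\sigma_k/\alpha_k$ for every $k$. Write $\ell=\log(1/\delta)$, and let $k_0$ be the first index with $2^kL_0\ge L^*$. For $k\ge k_0$, Lemma 6 gives an event $G_k$, determined by copy $k$, with $P(G_k^c)\le\epsilon^2/64$ and
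$$\mathbb E[\sigma_k1_{G_k}]\le B_k:=(1+18\epsilon)T^*(\ell+k+1)+C\epsilon^{-10}16^kL_0^4T^*.$$
We have $B_{k+1}\le16B_k$ and $\alpha_{k_0}/\alpha_{k_0+i}\le2^i/\epsilon$. Decompose according to the first $k\ge k_0$ for which $G_k$ occurs. Independence of the copies gives
$$\mathbb E[\sigma]\le\sum_{i\ge0}\Big(\frac{\epsilon^2}{64}\Big)^i\frac{B_{k_0+i}}{\alpha_{k_0+i}}\le(1+\epsilon)\frac{B_{k_0}}{\alpha_{k_0}}.$$

If $k_0=0$, the definition of $L_0$ gives $\epsilon^{-10}L_0^4\le C\epsilon\ell+C\epsilon^{-10}(L^*)^4$. If $k_0\ge1$, then $2^{k_0}L_0\le2L^*$ and $\ell\le\epsilon^{-11}(L^*)^4$. In both cases,
$$\mathbb E[\sigma]\le(1+C\epsilon)T^*\ell+C\epsilon^{-12}(L^*)^5T^*\le(1+C\epsilon)T^*\ell+C\epsilon^{-13}\Lambda^5T^*.$$

It remains to count replays. Given the history, a scenario on which no failure has been seen has law $\lambda$ conditioned on some set of designs passing. That conditioning event has probability at least $\lambda_\emptyset\ge1-\gamma$. A probe therefore triggers a replay with conditional probability at most $f_K/(1-\gamma)$. A replay takes fewer than $K$ runs, so
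$$\mathbb E_\lambda[\tau]\le\Big(1+\frac{Kf_K}{1-\gamma}\Big)\mathbb E[\sigma]=\frac{\mathbb E[\sigma]}{1-\gamma}.$$
For a general $\epsilon\in(0,1)$, run the algorithm with parameter $1/\lceil C/\epsilon\rceil$, for a large enough $C$. $\blacksquare$
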